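# Plasticity from Learned History: Kernel Whitening and Infinite-Horizon Guarantees for Anchored Initialization under Small Random Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Plasticity-Anchored Initialization (PAI) starts each task from a mixture of the last solution and the average of all past solutions. In experiments it keeps networks trainable and their spectra spread out, but its existing analysis addresses neither effect. We prove both effects, with the spectrum measured on the neural tangent kernel. We consider smooth networks of finite width trained by gradient descent on the squared loss. The inputs are fixed, and each task adds a fresh, sufficiently small, isotropic perturbation to the labels.

In this regime the anchor follows the gradient flow of an explicit spectral function of the kernel. For every positive anchoring weight this function has a single well, at a positive multiple $\lambda_\star I$ of the identity. With small positive weight decay, we obtain two guarantees that hold with high probability over the entire infinite task stream. First, consider any smooth architecture and any checkpoint that fits the mean labels with a nonsingular kernel and a stable step size. Given enough steps per task, PAI learns every task at one fixed linear rate, up to lower-order terms, while its anchor retains the mean labels. Second, consider a zero-initialized linear head on sufficiently trainable features, a class that contains nonlinear networks of every depth. For any odd number $K\ge3$ of steps per task and almost every stable initialization, however ill-conditioned, the kernel enters any prescribed neighborhood of $\lambda_\star I$ and never leaves it. In this second class, warm-starting instead takes the kernel arbitrarily close to zero.

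## 1 Introduction

A network that is trained on task after task can gradually lose its ability to learn (Lyle et al., 2023; Dohare et al., 2024). Common remedies inject fresh randomness, pull the weights toward their initial values, or act directly on singular values. Dohare et al. (2024) argue that sustained learning needs a random component in addition to gradient descent.

Anonymous (2027) proposed a remedy that does none of these things. Their method, PAI, starts each task at $(1-\beta)z+\beta x$, where $z$ is the last task endpoint and $x$ is the mean of all endpoints so far. Over 5,000 tasks, they report that warm-starting concentrates the spectrum and loses accuracy, and that PAI avoids both. They describe this evidence as correlational. Their theorems concern sensitivity to one training example and, as they note, bound neither spectral concentration nor plasticity.

An average with weights $1/t$ moves slowly, so one possible explanation is that PAI only postpones the damage. This leads to our question:

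*Does averaging past solutions merely delay the loss of plasticity, or does it create plasticity and keep it forever?*

We prove that the second alternative holds for smooth networks on streams of small, isotropic random relabelings with squared loss. Anchoring changes the direction in which the network drifts. With step size $\eta$ and many steps per task, the anchor descends

$$\frac{\beta(2-\beta)}{4}\operatorname{tr}G^{-1}+\frac{\eta\,(1+(1-\beta)^2)}{8}\log\det\!\big(G(2I-\eta G)^{-1}\big),\tag{1}$$

where $G$ is the empirical neural tangent kernel. At $\beta=0$ only the second term remains, and it rewards collapse. Any $\beta>0$ adds a barrier against small eigenvalues. The minimizer is then $G=\beta(2-\beta)I/\eta$.

Our **main contributions**, all in this regime, are as follows.

- **The implicit objective of PAI.** We derive the exact counterpart of (1) for every smooth architecture, every $\beta\in[0,1]$ and every budget of $K\ge2$ steps per task (Theorem 4.4).
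- **Permanent whitening.** Take a zero-initialized head on trainable features, odd $K\ge3$ and small positive weight decay. From almost every stable initialization, PAI brings the condition number of the kernel arbitrarily close to one and keeps it there on all later tasks, with high probability (Theorem 4.6). Warm-starting collapses the kernel (Theorem 4.5).
- **Stability and plasticity in any smooth architecture.** Take a nondegenerate, stable checkpoint that fits the mean labels, large $K$ and small positive weight decay. With high probability PAI keeps a fixed linear training rate forever, and its anchor stays nearly optimal for the average task (Theorem 4.7).

## 2 Related Work

**Spectral accounts of plasticity.** Rosseau et al. (2026) identify an isotropic tangent kernel as the ideal for task-agnostic plasticity and pursue it through a layerwise isometry penalty. Lewandowski et al. (2024), Han et al. (2026) and Kastner et al. (2026) regularize, reinitialize or clip singular values. Kastner et al. also prove that a given anisotropic initialization slows a two-layer linear network. Joudaki et al. (2026) exhibit invariant manifolds that trap gradient descent. Liu & Mou (2026) show that gradient descent tracks a minimizer under gradual task changes within strongly convex basins. These works characterize good and bad states, enforce a spectrum by design, or assume a benign landscape. We know of no earlier proof that a rule with neither injected noise nor spectral information makes the kernel of a nonlinear network nearly isotropic and keeps it so on an infinite stream.

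**Drift along manifolds of minimizers.** Label noise moves SGD along the set of minimizers toward flatter points (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022; Shalova et al., 2024). We borrow from this literature the idea that fast normal fluctuations cause a slow tangential drift. Our warm-start baseline is a drift of that kind. The label-noise regularizers in these works increase with every kernel eigenvalue, whereas the regularizer of PAI has an interior minimum. We also use standard devices of stochastic approximation, namely corrector terms and a Lyapunov function combined with Sard's theorem (Benaïm, 1999; Kushner & Yin, 2003).

**Learning an initialization.** At $\beta=1$, PAI is Reptile (Nichol et al., 2018) with outer step size $1/t$. Nichol et al. give a second-order expansion of its update and suggest that it seeks a point close to the solution sets of all tasks. The term $\operatorname{tr}G^{-1}$ in (1) agrees with that suggestion, since to leading order it is proportional to the mean squared distance to those sets. Guarantees for Reptile-type methods are known for convex losses (Khodak et al., 2019) and two-layer linear networks (Saunshi et al., 2020).

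## 3 Methodology

**Problem Setup.** Let $f:\mathbb R^p\to\mathbb R^n$ be a $C^\infty$ map that collects the outputs of a network on a fixed set of inputs. Task $t$ has labels $b+\varepsilon\xi_t$. The vector $b$ is shared by all tasks. The $\xi_t$ are i.i.d. and bounded, with mean zero and identity covariance. With weight decay $\mu\ge0$, the loss is

$$\mathcal L_t(\theta)=\tfrac12\|f(\theta)-b-\varepsilon\xi_t\|^2+\tfrac12\varepsilon^2\mu\|\theta\|^2 .$$

### 3.1 Plasticity and the Kernel Spectrum

Let $J(\theta)$ be the Jacobian of $f$ and let $G=JJ^\top$ be the tangent kernel. To first order, a gradient step of size $\eta$ multiplies the residual by $I-\eta G$. We call $\theta$ *stable* if $G(\theta)\prec(2/\eta)I$. Unmarked matrix norms are operator norms.

We apply the two diagnostics of Anonymous (2027) to $J$. Its stable rank is $\operatorname{tr}G/\|G\|$. Its spectral concentration SC@$k$ is the share of $\operatorname{tr}G$ carried by the top $k$ eigenvalues. Their best possible values are $n$ and $k/n$, attained when $G$ is a positive multiple of $I$.

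### 3.2 The Algorithm

Fix $K\ge2$, $\eta>0$ and $\beta\in(0,1]$, and put $s=1-\beta$. Starting from $z_0=x_0=\theta_0$, PAI computes

$$\begin{aligned}y_{t,0}&=sz_{t-1}+\beta x_{t-1},&\qquad y_{t,k+1}&=y_{t,k}-\eta\nabla\mathcal L_t(y_{t,k})\quad(0\le k<K),\\ z_t&=y_{t,K},& x_t&=x_{t-1}+c_t(z_t-x_{t-1}).\end{aligned}$$

We allow $c_t=t^{-\kappa}$ with $\kappa\in(\frac12,1]$. The original method has $\kappa=1$. Warm-starting is the case $\beta=0$. The anchor then has no influence, and we set $c_t=1$ so that $x_t=z_t$.

We write $r_{t,k}=f(y_{t,k})-b-\varepsilon\xi_t$ for the residual. The *slow time* is $\tau_t=h_1+\dots+h_t$, where $h_t=\varepsilon^2c_t/\beta$ for PAI and $h_t=\varepsilon^2$ for warm-starting. In both cases $\tau_t\to\infty$.

### 3.3 Discussion

This stream is a regression version of the random-label benchmarks used to study plasticity. It is equivalent to training the predictor $(f-b)/\varepsilon$ on unit-size labels $\xi_t$, with weight decay $\mu$ and step size $\eta\varepsilon^2$. This is the output scaling of Chizat et al. (2019). Each single task is nearly linear, but the kernel can change by order one over the stream, and that change is what we analyze.

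Since $\xi_t$ is fresh, $\mathbb E\|r_{t,0}\|^2\ge n\varepsilon^2$. Errors of size $O(\varepsilon^2)$ in a residual are therefore of lower order.

## 4 Theoretical Analysis

**Setup.** Constants $C,c,\varepsilon_0>0$ may depend on all fixed quantities, but never on $\varepsilon$ or on the task index. An event holds *with overwhelming probability* if it has probability at least $1-Ce^{-c/\varepsilon^2}$ for every $\varepsilon\le\varepsilon_0$.

**Definition 4.1 (Spectral potential).** Let $\bar\lambda=2/\eta$ for even $K$. For odd $K$ let $\bar\lambda=(1+s^{-1/K})/\eta$, which is $\infty$ if $s=0$. Write $q=1-\eta\lambda$ and

$$S=1+q+\dots+q^{K-1},\qquad D=(1-s^2)(S-1)-s^2(1-q^{2K}).$$

Define $\psi$ on $[0,\bar\lambda)$, filling in removable singularities, by

$$\psi'(\lambda)=-\frac{\eta^2\,S\,D}{2(1+q)(1-s^2q^{2K})},\qquad\min\psi=0.\tag{2}$$

Let $\mathcal M=\{\theta:f(\theta)=b,\ \operatorname{spec}G(\theta)\subset(0,\bar\lambda)\}$. This is a smooth manifold with tangent projector $P=I-J^\top G^{-1}J$. On $\mathcal M$ we consider the potential and gradient flow

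$$U(\theta)=\operatorname{tr}\psi(G(\theta))+\tfrac12\eta K\mu\|\theta\|^2,\qquad\frac{d\bar u}{d\tau}=-\operatorname{grad}U(\bar u),\qquad \operatorname{grad}U:=P\nabla U.\tag{3}$$

The following assumption is used only in Theorems 4.5 and 4.6.

**Assumption 4.2 (Zero head on trainable features).**

1. The network is $f(a,\omega)=\Phi(\omega)^\top a$, with a smooth feature matrix $\Phi(\omega)\in\mathbb R^{m\times n}$ and $m\ge n+1$. Both $a$ and $\omega$ are trained. Moreover $b=0$, and $\theta_0=(0,\omega_0)$ is stable.
2. $\operatorname{tr}\psi(G(\theta_0))\le E$ for some $E<\psi(\bar\lambda-)$.
3. For some $\gamma>0$, we have $\|D\Phi(\omega)^*V\|\ge\gamma\|V\|_F$ for all $V\in\mathbb R^{m\times n}$ whenever $\|\omega-\omega_0\|\le\ell/\gamma$. Here $\ell=\ell(E,m,n,\eta,K,\beta)$ is the constant defined in Appendix D.1.

Condition 3 is an overparameterization condition of the usual type, applied to the features. Section 5 verifies it for concrete networks. Our results rest on the shape of $\psi$.

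**Lemma 4.3 (Single well).** *The function $\psi$ is real-analytic on an open interval containing $[0,\bar\lambda)$, and the following hold.*

*(a) If $\beta=0$, then $\psi'>0$ on $[0,\bar\lambda)$. In this case we set $\lambda_\star=0$.*

*(b) If $\beta>0$, there is $\lambda_\star\in(0,1/\eta]$ with $\psi'<0$ on $[0,\lambda_\star)$ and $\psi'>0$ on $(\lambda_\star,\bar\lambda)$. The number $q_\star=1-\eta\lambda_\star$ satisfies*

$$s^2\le q_\star\le\frac{4s^2}{1+3s^2},\qquad\lim_{K\to\infty}q_\star=s^2.$$

*(c) If $K$ is odd, then $\psi(\bar\lambda-)=\infty$.*

*(d) If $\beta>0$ and $K\to\infty$, then $\psi$ converges locally uniformly on $(0,2/\eta)$ to*

$$\psi_\infty(\lambda)=\frac{1-s^2}{4\lambda}+\frac{\eta(1+s^2)}{8}\log\frac{\lambda}{2-\eta\lambda}+\text{const},$$

*which tends to $+\infty$ at both ends of the interval.*

By (c), condition 2 of Assumption 4.2 is automatic for odd $K$. By (b) and (d), it also holds for all large even $K$ when $\beta>0$ and $G(\theta_0)\succ0$.

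**Theorem 4.4 (Implicit objective).** *Let $f$ be smooth, $\beta\in[0,1]$, $\mu\ge0$ and $\theta_0\in\mathcal M$. Suppose that the solution of (3) from $\theta_0$ exists in $\mathcal M$ on $[0,\bar\tau]$. Then, with probability tending to one as $\varepsilon\to0$, the points $x_t,y_{t,0},\dots,y_{t,K}$ lie within $C\sqrt\varepsilon$ of $\bar u(\tau_t)$ for every $t$ with $\tau_t\le\bar\tau$.*

**Theorem 4.5 (Warm-starting collapses the kernel).** *Let $\beta=0$. For Lebesgue-almost every $\omega_0$ satisfying Assumption 4.2 and every $\delta>0$, there are $\bar\tau,\mu_0>0$ such that the following holds for each $\mu\in[0,\mu_0]$. With probability tending to one as $\varepsilon\to0$, every task with $\bar\tau\le\varepsilon^2t\le2\bar\tau$ satisfies*

$$\max_k\|G(y_{t,k})\|\le\delta,\qquad\|r_{t,K}\|\ge(1-K\eta\delta)\|r_{t,0}\|-C\varepsilon^2.$$

**Theorem 4.6 (PAI whitens the kernel permanently).** *Let $\beta\in(0,1]$. For Lebesgue-almost every $\omega_0$ satisfying Assumption 4.2 and every $\delta>0$, there are $\bar\tau,\mu_0>0$ such that the following holds for each $\mu\in(0,\mu_0]$. With overwhelming probability, simultaneously for all $t$ with $\tau_{t-1}\ge\bar\tau$ and all $k\le K$,*

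$$\|G(y_{t,k})-\lambda_\star I\|\le\delta,\qquad\|r_{t,k}\|\le(q_\star+\eta\delta)^k\|r_{t,0}\|+C\varepsilon^2.$$

In Theorem 4.6, $\varepsilon$ is fixed and the horizon is infinite. For $\delta<\lambda_\star$, the stable rank and SC@$k$ stay within a factor $(\lambda_\star+\delta)/(\lambda_\star-\delta)$ of their best possible values.

The limiting rate $q_\star$ depends only on $\beta$ and $K$. It does not depend on the architecture, the inputs or the initial conditioning. For the value $\beta=0.85$ used by Anonymous (2027), $q_\star<0.085$. The initial kernel may be so poor that $K$ steps achieve almost nothing, and resetting to $\theta_0$ before each task would leave it that way. PAI therefore gains plasticity that the initial network did not have.

**Theorem 4.7 (Stability and plasticity in any smooth architecture).** *Let $f$ be smooth and $\beta\in(0,1]$. Suppose that $f(\theta_0)=b$ and $0\prec G(\theta_0)\prec(2/\eta)I$. There are $\rho<1$ and $K_0$ such that, for every $K\ge K_0$, $\mu\in(0,1/K]$ and $\delta>0$, the following hold together with overwhelming probability.*

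*(a) Plasticity: $\|r_{t,k}\|\le\rho^k\|r_{t,0}\|+C\varepsilon^2$ for all $t\ge1$ and all $k\le K$.*

*(b) Retention: $\limsup_{t\to\infty}\|f(x_t)-b\|\le C\varepsilon^2$.*

*(c) Descent: the projections $u_t$ of the anchors onto $\mathcal M$ satisfy $U(u_{t_2})\le U(u_{t_1})+\delta$ for all $t_1\le t_2$. Moreover $\|\operatorname{grad}U(u_t)\|\le\delta$ for all large $t$.*

The squared loss averaged over tasks is $\frac12\|f(\theta)-b\|^2+\frac12n\varepsilon^2$. Part (b) thus says that the anchor eventually minimizes it up to a relative error $O(\varepsilon^2)$.

**Why anchoring changes the drift.** The following picture motivates the proof. Fitting new labels moves the parameters away from $\mathcal M$ along a curved path. On average the path bends toward points from which fitting is easier. Warm-starting unlearns the old labels by gradient descent, which undoes the bend. PAI returns part of the way along a straight line, so it keeps part of the bend, and the anchor accumulates it.

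In one eigendirection, let $\alpha_k$ be the normal displacement after $k$ steps. The drift is proportional to

$$\sum_k(\alpha_{k+1}-\alpha_k)\alpha_k=\tfrac12(\alpha_K^2-\alpha_0^2)-\tfrac12\sum_k(\alpha_{k+1}-\alpha_k)^2 .$$

Under warm-starting the first term telescopes across tasks, and only the negative term survives. Under PAI the displacement is multiplied by $s$ at each boundary, which leaves a positive contribution proportional to $1-s^2$.

## 5 Architectures Covered

Let $\sigma$ be a smooth, non-affine activation with $0<\gamma_0\le\sigma'\le1$, such as a smoothed leaky ReLU. Let the columns of $X\in\mathbb R^{d\times n}$ be the inputs.

**Proposition 5.1.**

*(a) Any backbone with an input skip connection. Let the inputs be linearly independent, and let $\Phi=\sigma(WX+H(\omega'))$ with $\omega=(W,\omega')$ and $H$ any smooth map. Then condition 3 of Assumption 4.2 holds at every $\omega_0$.*

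*(b) One hidden layer. If in (a) the backbone is absent, so that $\Phi=\sigma(WX)$, then Theorem 4.6 also holds with $\mu=0$.*

*(c) Multilayer perceptrons. Let the inputs be distinct, and let $\Phi=\sigma(WH(\omega'))$. Here $H$ is a perceptron with biases, activation $\sigma$, any fixed positive depth and width $N$. Draw all weights independently from $\mathcal N(0,1/\text{fan-in})$ and all biases from $\mathcal N(0,1)$. For every fixed $\ell$, condition 3 holds with probability tending to one as $N\to\infty$.*

For example, take one hidden layer of width $n+1$, linearly independent inputs, a zero head, three steps per task and no weight decay. From almost every stable initialization, PAI with any fixed $\beta>0$ whitens the kernel permanently once $\varepsilon$ is small enough, while warm-starting collapses it.

## 6 Conclusion

On streams of small isotropic relabelings, PAI implicitly minimizes a single-well spectral function of the tangent kernel. Under the stated assumptions this keeps smooth networks trainable forever, and it makes the kernel nearly isotropic when the features are trainable. No injected randomness or spectral computation is needed.

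**Limitations.** The threshold $\varepsilon_0$ is not explicit and depends on the network. Whitening is slow. Reaching slow time $\bar\tau$ takes about $\exp(\beta\bar\tau/\varepsilon^2)$ tasks with the arithmetic mean, and $O(\varepsilon^{-2/(1-\kappa)})$ tasks when $\kappa<1$. We do not treat exact ReLU, cross-entropy, mini-batches, changing inputs, or large or anisotropic label changes. Our spectral statements concern the Jacobian, while Anonymous (2027) define their diagnostics on weight matrices. Plasticity here means training speed, and retention concerns the shared labels $b$. We report no experiments.

## A The Spectral Potential

*Proof of Lemma 4.3.* At $q=-1$, the polynomial $S$ vanishes for even $K$ and the polynomial $D$ vanishes for odd $K$. So $SD/(1+q)$ is a polynomial. If $s<1$, then $1-s^2q^{2K}>0$ for $\lambda\in[0,\bar\lambda)$, which gives analyticity. Also $S=(1-q^K)/(1-q)>0$ throughout this range. If $s=1$, then (2) reduces to $\psi'=\eta^2S/(2(1+q))$, which is analytic and positive. This proves (a).

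(b) On $[0,1]$, $D$ increases strictly in $q$, from $-s^2$ to $(1-s^2)(K-1)>0$. So it has a unique zero $q_\star\in[0,1)$. For $-1<q<0$ we have $S-1=q(1-q^{K-1})/(1-q)<0$, and hence $D<0$. For odd $K$, every $q<0$ and every $s\in[0,1]$,

$$\frac{D}{1+q}=(1-s^2)\,q\,(1+q^2+\dots+q^{K-3})-s^2(1-q)(1+q^2+\dots+q^{2K-2})<0.\tag{4}$$

These facts give the stated signs of $\psi'$. If $s=0$, then $q_\star=0$. Otherwise $D(q_\star)=0$ reads

$$\frac{q_\star}{1-q_\star}=\frac{s^2}{1-s^2}\cdot\frac{1-q_\star^{2K}}{1-q_\star^{K-1}}.$$

The last ratio lies in $[1,4]$, because $K-1\le2K\le4(K-1)$. This gives the bounds on $q_\star$. They keep $q_\star$ away from $1$, so the ratio tends to $1$ as $K\to\infty$.

(c) If $s>0$, then $1-s^2q^{2K}$ has a simple zero at $\bar\lambda$, where $SD/(1+q)<0$ by (4). So $\psi$ diverges logarithmically. If $s=0$, then $\psi$ is a nonconstant polynomial that is eventually increasing.

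(d) Locally uniformly for $|q|<1$, we have $S\to1/(1-q)$ and $D\to(q-s^2)/(1-q)$. Therefore

$$\psi'\to-\frac{1-s^2-\eta\lambda}{2\lambda^2(2-\eta\lambda)}=\psi_\infty'.$$

Integrate from $\lambda_\star$, which converges to $(1-s^2)/\eta$. ∎

## B Averaging across Task Boundaries

### B.1 Setup and conventions

Fix a compact set $\mathcal C\subset\mathcal M$ containing $\theta_0$. On a tubular neighborhood of $\mathcal C$, the nearest-point projection $\pi$ onto $\mathcal M$ is smooth. For $u\in\mathcal C$ we have $D\pi(u)=P(u)$. For $x$ near $u$, we have $\pi(x)=u$ if and only if $P(u)(x-u)=0$, and in that case $\|x-u\|\le C\|f(x)-b\|$.

Let $u_t=\pi(x_t)$, and let $T\le\infty$ be the first $t$ with $u_t\notin\mathcal C$. Lemma B.1 shows that $u_t$ is defined for all finite $t\le T$. The event $\{t\le T\}$ is determined by $\xi_1,\dots,\xi_{t-1}$.

During task $t$, the matrices $J,G,P$ are evaluated at $u_{t-1}$, and

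$$Q=I-\eta G,\qquad R=Q^K,\qquad\Gamma_t=(I-sR)^{-1}(I-R),\qquad L_t=(I-sR)^{-1}sR.$$

For $0<\lambda<\bar\lambda$ we have $q^K<1$ and $s|q|^K<1$. By compactness there is $\nu>0$ with $\|sR\|\le1-\nu$ and $\nu I\preceq\Gamma_t\preceq\nu^{-1}I$. Define

$$\zeta_t=\frac{f(z_t)-b}{\varepsilon},\qquad\chi_t=\frac{f(x_t)-b}{\varepsilon},\qquad d_t=\frac{z_t-x_t}{\varepsilon},\qquad v_t=s\zeta_{t-1}+\beta\chi_{t-1}.$$

All $O(\cdot)$ bounds are deterministic and uniform over $1\le t\le T$ and small $\varepsilon$.

### B.2 The fast variables stay bounded

**Lemma B.1.** *The sequences $\zeta_t,\chi_t,d_t$ are $O(1)$. The points $x_t$ and $y_{t,k}$ lie within $O(\varepsilon)$ of $u_{t-1}$, and $u_t-u_{t-1}=O(c_t\varepsilon)$. Moreover*

$$r_{t,k}=\varepsilon Q^k(v_t-\xi_t)+O(\varepsilon^2)=Q^kr_{t,0}+O(\varepsilon^2),\tag{5}$$

$$\zeta_t=Rv_t+(I-R)\xi_t+O(\varepsilon),\qquad\chi_t=\chi_{t-1}+c_t\big(\zeta_t-\chi_{t-1}+O(\varepsilon)\big).\tag{6}$$

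*If $\beta>0$, then $\limsup_t\|\chi_t\|\le C\varepsilon$ almost surely on $\{T=\infty\}$.*

*Proof.* **Step 1: expansions under a provisional bound.** Fix $B$. Consider those $t\le T$ such that $\zeta_j,\chi_j,d_j$ have norm at most $B$ for all $j<t$. Then $x_{t-1}$ and $z_{t-1}$ lie within $O_B(\varepsilon)$ of $u_{t-1}$. Each of the $K$ gradient steps has length $O_B(\varepsilon)$, and $x_t-x_{t-1}=O_B(c_t\varepsilon)$. So $u_t$ is defined and $u_t-u_{t-1}=O_B(c_t\varepsilon)$. Taylor's theorem gives

$$r_{t,0}=\varepsilon(v_t-\xi_t)+O_B(\varepsilon^2),\qquad r_{t,k+1}=Qr_{t,k}+O_B(\varepsilon^2),$$

$$f(x_t)=f(x_{t-1})+c_t\big(f(z_t)-f(x_{t-1})\big)+O_B(c_t\varepsilon^2).$$

These yield (5) and (6) with constants depending on $B$. Take $\varepsilon$ so small that every factor $O_B(\varepsilon)$ is at most $\sqrt\varepsilon$. The constants in Step 2 then do not depend on $B$.

**Step 2: a bound independent of $B$.** If $\beta=0$, then $\chi_t=\zeta_t$, $d_t=0$ and $\|R\|\le1-\nu$. So (6) bounds $\zeta_t$.

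Let $\beta>0$ and put $M_t=1+\max_{j\le t}\|\chi_j\|$. By (6), $\|\zeta_t\|\le(1-\nu)\|\zeta_{t-1}\|+CM_{t-1}$. Hence $\|\zeta_t\|\le CM_{t-1}$ and $M_t\le CM_{t-1}$. Rearranging the first equation of (6) gives

$$\zeta_t-\chi_{t-1}=\Gamma_t(\xi_t-\chi_{t-1})-L_t(\zeta_t-\zeta_{t-1})+O(\sqrt\varepsilon).$$

Set $\hat\chi_t=\chi_t+c_tL_t\zeta_t$. For $t\ge2$ we have $c_{t-1}\le2c_t$ and $c_{t-1}-c_t\le Cc_t^2$. Thus $\|c_tL_t-c_{t-1}L_{t-1}\|\le Cc_t(c_t+\sqrt\varepsilon)$, and

$$\hat\chi_t=(I-c_t\Gamma_t)\hat\chi_{t-1}+c_t\Gamma_t\xi_t+c_t\,O\big((c_t+\sqrt\varepsilon)M_{t-1}\big).\tag{7}$$

Choose $t_0$ with $c_{t_0}\le\nu$. For $t>t_0$ we have $\|I-c_t\Gamma_t\|\le1-\nu c_t$. By induction,

$$\|\hat\chi_t\|\le\max\big\{\|\hat\chi_{t_0}\|,\ C+C(c_{t_0}+\sqrt\varepsilon)M_t\big\}.$$

Since $M_t\le C^{t_0}$ for $t\le t_0$, it follows that $M_t\le C'(t_0)+C(c_{t_0}+\sqrt\varepsilon)M_t$, with $C$ independent of $t_0$. Taking $t_0$ large and $\varepsilon$ small gives $M_t\le2C'(t_0)$.

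So $\chi_t$ and $\zeta_t$ are bounded. By (5), $\|z_t-y_{t,0}\|\le C\varepsilon$. The identity $\varepsilon d_t=(1-c_t)(s\varepsilon d_{t-1}+z_t-y_{t,0})$ then gives $\|d_t\|\le C/\beta$. Choosing $B$ above all these bounds closes the induction on $t$.

**Step 3: the limit of $\chi_t$.** With $B$ fixed, the last term of (7) is $c_tO(c_t+\varepsilon)$. The martingale $\sum_tc_t\Gamma_t\xi_t\mathbf 1_{t\le T}$ is bounded in $L^2$. Its tails $Y_t$, summed over indices greater than $t$, therefore tend to zero almost surely. On $\{T=\infty\}$,

$$\hat\chi_t+Y_t=(I-c_t\Gamma_t)(\hat\chi_{t-1}+Y_{t-1})+c_t\big(\Gamma_tY_{t-1}+O(c_t+\varepsilon)\big).$$

Since $\sum c_t=\infty$, this gives $\limsup\|\hat\chi_t\|\le C\varepsilon$. Finally, $\chi_t-\hat\chi_t\to0$. ∎

### B.3 The tangential displacement of one task

Define $g_t=\varepsilon^{-2}P(z_t-y_{t,0})$ and $w_t=\varepsilon^{-2}P(z_t-x_{t-1})$, with $w_0=0$. Also put

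$$\alpha_k=G^{-1}\big(\xi_t+Q^k(v_t-\xi_t)\big),\qquad A_t=\sum_{k<K}(\alpha_{k+1}-\alpha_k)\alpha_k^\top.$$

**Lemma B.2.** *The sequences $g_t$ and $w_t$ are $O(1)$. If $\beta>0$, then $w_t=sw_{t-1}+g_t+O(c_t)$. If $\beta=0$, then $w_t=g_t$. With all derivatives evaluated at $u_{t-1}$,*

$$g_t=P\sum_{i,j}(A_t)_{ij}\nabla^2f_i\,\nabla f_j-\eta K\mu Pu_{t-1}+O(\varepsilon),\tag{8}$$

$$u_t-u_{t-1}=c_t\varepsilon^2\big(w_t+O(\varepsilon)\big).\tag{9}$$

*Proof.* We have $\alpha_{k+1}-\alpha_k=-\eta Q^k(v_t-\xi_t)$. By (5) and $PJ^\top=0$,

$$P(y_{t,k+1}-y_{t,k})=P\big(J(y_{t,k})-J\big)^\top\big(\varepsilon(\alpha_{k+1}-\alpha_k)+O(\varepsilon^2)\big)-\eta\mu\varepsilon^2Py_{t,k}.\tag{10}$$

This is $O(\varepsilon^2)$, so $g_t=O(1)$.

For $t\ge2$ we have $z_{t-1}-x_{t-1}=(1-c_{t-1})(z_{t-1}-x_{t-2})$ and $P(u_{t-1})-P(u_{t-2})=O(c_{t-1}\varepsilon)$. Hence

$$w_t-g_t=s\varepsilon^{-2}P(z_{t-1}-x_{t-1})=s(1-c_{t-1})\big(w_{t-1}+O(c_{t-1})\big).$$

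Also $w_1=g_1$. This proves the claims about $w_t$, since $s<1$ when $\beta>0$ and $c_{t-1}=1$ when $\beta=0$.

Together with $P(x_{t-1}-u_{t-1})=0$, these bounds give $P(y_{t,k}-u_{t-1})=O(\varepsilon^2)$. By (5), $J(y_{t,k}-u_{t-1})=\varepsilon G\alpha_k+O(\varepsilon^2)$. Therefore

$$y_{t,k}-u_{t-1}=\varepsilon J^\top\alpha_k+O(\varepsilon^2).$$

Expanding $J(y_{t,k})$ in (10) and summing over $k$ proves (8).

Finally, $x_t-c_t\varepsilon^2w_t$ differs from $u_{t-1}$ by a normal vector of size $O(\varepsilon)$, so $\pi$ maps it to $u_{t-1}$. On the segment from this point to $x_t$ we have $D\pi=P+O(\varepsilon)$. This proves (9). ∎

### B.4 Averaging uniformly in time

Call a vector- or matrix-valued sequence $(e_t)_{1\le t\le T}$ *negligible* if

$$c_te_t=c_t\Delta_t+(V_t-V_{t-1})+O(c_t\varepsilon),\tag{11}$$

where $\Delta_t$ and $V_t$ are $O(1)$ and $\Delta_t\mathbf 1_{t\le T}$ is a martingale difference sequence. Write $e_t\approx e_t'$ when the difference is negligible. Negligible sequences form a vector space and obey three rules.

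1. Bounded martingale differences and $O(\varepsilon)$ terms are negligible. If $\beta>0$, so are $O(c_t)$ terms, because $\sum c_t^2<\infty$ lets us absorb them into $V_t$.
2. If $e_t=O(1)$, then $e_t\approx e_{t-1}$. Indeed, summation by parts shows that $\sum_{j\le t}c_j(e_j-e_{j-1})$ is bounded.
3. If $e_t\approx0$ and $\Lambda(u)$ is a linear map depending smoothly on $u$, then $\Lambda(u_{t-1})e_t\approx0$. Indeed, $\Lambda(u_{t-1})\Delta_t$ is a martingale difference, and
$$\Lambda(u_{t-1})(V_t-V_{t-1})=\Lambda(u_t)V_t-\Lambda(u_{t-1})V_{t-1}+O(c_t\varepsilon).$$

**Lemma B.3.** $A_t\approx-2\psi'(G)$.

*Proof.* Write $\zeta,\chi,v,\xi$ for $\zeta_{t-1},\chi_{t-1},v_t,\xi_t$.

**Step 1: the anchor's fluctuations are negligible.** Let $\beta>0$. By the rules and (6),

$$\zeta\chi^\top\approx\zeta_t\chi_t^\top\approx\zeta_t\chi^\top\approx sR\,\zeta\chi^\top+\beta R\,\chi\chi^\top.$$

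Since $\beta(I-sR)^{-1}R=I-\Gamma_t$, rule 3 gives $\zeta\chi^\top\approx(I-\Gamma_t)\chi\chi^\top$. Again by (6),

$$\chi_t\chi_t^\top-\chi\chi^\top=c_t\big(\zeta_t\chi^\top+\chi\zeta_t^\top-2\chi\chi^\top+O(\varepsilon+c_t)\big).$$

The left side is the increment of a bounded sequence, so the bracket is negligible. Consequently $\Gamma_t\chi\chi^\top+\chi\chi^\top\Gamma_t\approx0$. As $\Gamma_t\succ0$, the map $Z\mapsto\Gamma_tZ+Z\Gamma_t$ has an inverse that is smooth in $u_{t-1}$. Thus $\chi\chi^\top\approx0$ and $\zeta\chi^\top\approx0$, which gives

$$vv^\top\approx s^2\zeta\zeta^\top.$$

For $\beta=0$ this last relation is an identity.

**Step 2: the endpoint's fluctuations.** We have $v\xi^\top\approx0$ and $\xi\xi^\top\approx I$. Hence

$$\zeta\zeta^\top\approx\zeta_t\zeta_t^\top\approx s^2R\,\zeta\zeta^\top R+(I-R)^2.$$

Since $\|sR\|<1$, the map $Z\mapsto Z-s^2RZR$ is smoothly invertible. So $\zeta\zeta^\top\approx(I-R)^2(I-s^2R^2)^{-1}$.

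**Step 3: substitution.** By definition,

$$A_t=-\eta\sum_{k<K}Q^k(v-\xi)\big(\xi+Q^k(v-\xi)\big)^\top G^{-1}.$$

Substituting the second moments from Steps 1 and 2 gives $A_t\approx\varphi(G)$, where, with $r=q^K$,

$$\varphi(\lambda)=\frac\eta\lambda\Big[S-\Big(1+\frac{s^2(1-r)^2}{1-s^2r^2}\Big)\sum_{k<K}q^{2k}\Big].$$

For $q\ne-1$ we have $\sum_{k<K}q^{2k}=S(1+r)/(1+q)$, so

$$\varphi(\lambda)=\frac{\eta S\big[(1+q)(1-s^2r^2)-(1+r)(1+s^2-2s^2r)\big]}{\lambda(1+q)(1-s^2r^2)}.$$

The bracket equals $(q-r)-s^2\big(1-r-(1-q)r^2\big)=(1-q)D$. Since $1-q=\eta\lambda$, we get $\varphi=-2\psi'$. The case $q=-1$ follows by continuity. ∎

**Proposition B.4.** *If $\beta>0$, then with overwhelming probability, simultaneously for all finite $0\le t_1<t_2\le T$,*

$$\Big\|u_{t_2}-u_{t_1}+\sum_{t=t_1+1}^{t_2}h_t\operatorname{grad}U(u_{t-1})\Big\|\le C\varepsilon\,(1+\tau_{t_2}-\tau_{t_1}).\tag{12}$$

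*If $\beta=0$ and $\bar\tau$ is fixed, then with probability at least $1-Ce^{-c/\varepsilon}$ the left side is at most $C\sqrt\varepsilon$ whenever $t_2\le T$ and $\tau_{t_2}\le\bar\tau$.*

*Proof.* We have $\nabla G_{ij}=\nabla^2f_i\nabla f_j+\nabla^2f_j\nabla f_i$, and $\psi'(G)$ is symmetric. Hence

$$\nabla\operatorname{tr}\psi(G)=2\sum_{i,j}\psi'(G)_{ij}\nabla^2f_i\,\nabla f_j.$$

By (8), Lemma B.3 and rule 3, $g_t\approx-\operatorname{grad}U(u_{t-1})$. If $\beta>0$, then $w_t\approx sw_t+g_t$, so $\beta w_t\approx g_t$. If $\beta=0$, then $w_t=g_t$. In both cases (9) becomes

$$u_t-u_{t-1}=h_t\big(-\operatorname{grad}U(u_{t-1})+e_t\big),\qquad e_t\approx0.$$

By (11), the left side of (12) is at most

$$C\varepsilon^2\Big(1+\max_{t\le t_2}\Big\|\sum_{j\le t}c_j\Delta_j\Big\|\Big)+C\varepsilon(\tau_{t_2}-\tau_{t_1}).$$

Apply the maximal Azuma–Hoeffding inequality to each coordinate of the stopped martingale. If $\beta>0$, then $\sum c_j^2<\infty$, so its supremum over all times exceeds $1/\varepsilon$ with probability at most $Ce^{-c/\varepsilon^2}$. If $\beta=0$, its maximum over $\bar\tau/\varepsilon^2$ steps exceeds $\varepsilon^{-3/2}$ with probability at most $Ce^{-c/\varepsilon}$. ∎

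**Corollary B.5 (Shadowing).** *Fix $\bar\tau$ and a compact set $\mathcal C'$ in the interior of $\mathcal C$ relative to $\mathcal M$. Let $\beta>0$, let $\varepsilon$ be small, and suppose that (12) holds. Suppose also that $t_1<T$ and that the flow $\bar u$ started at $u_{t_1}$ stays in $\mathcal C'$ for time $\bar\tau$. Then every $t\ge t_1$ with $\tau_t-\tau_{t_1}\le\bar\tau$ satisfies*

$$t<T,\qquad\|u_t-\bar u(\tau_t-\tau_{t_1})\|\le C\varepsilon.$$

*The constants do not depend on $t_1$. For $\beta=0$ and $t_1=0$, the same holds with $C\sqrt\varepsilon$ on the event of Proposition B.4.*

*Proof.* The field $\operatorname{grad}U$ is bounded and Lipschitz on $\mathcal C$. Since $h_t=O(\varepsilon^2)$, the sampled flow satisfies (12) with right side $O(\varepsilon^2)$. Subtracting the two relations and applying the discrete Gronwall inequality gives the distance bound for $t\le T$. For small $\varepsilon$ this bound places $u_t$ in $\mathcal C$, so $T$ cannot occur in this window. ∎

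*Proof of Theorem 4.4.* Let $\mathcal C'$ be the trajectory $\bar u([0,\bar\tau])$ and let $\mathcal C$ be a compact neighborhood of it in $\mathcal M$. Apply Corollary B.5 and Lemma B.1. ∎

## C From Finite to Infinite Horizons

Write $\mathcal M_E=\{u\in\mathcal M:U(u)\le E\}$.

**Lemma C.1 (No return).** *Let $\beta>0$, $E_0<E$ and $\delta>0$. Suppose that $\mathcal M_E$ is compact and contained in $\mathcal C$. For small $\varepsilon$, the following holds on the event (12). If $U(u_{t_0})\le E_0$ for some $t_0<T$, then $T=\infty$ and*

$$U(u_{t_2})\le U(u_{t_1})+\delta\qquad\text{for all }t_0\le t_1\le t_2.$$

*Moreover, $\|\operatorname{grad}U(u_t)\|\le\delta$ for all large $t$.*

*Proof.* We may assume $E_0+2\delta<E$. By Sard's theorem, the regular values of $U$ on $\mathcal M$ are dense. Choose finitely many of them, all at most $E_0+2\delta$, so that every number in $[0,E_0+\delta]$ has one at most $\delta/2$ above it.

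Let $E'$ be one of these values. The flow preserves the compact set $\mathcal M_{E'}$. Since $E'$ is regular, every trajectory in this set has $U<E'$ at time $1/2$. By compactness, it has $U\le E'-c$ from then on, with $c>0$ independent of the trajectory.

Suppose that $U(u_{t_1})\le E'$ and $t_1<T$. Divide the later tasks into consecutive windows of slow length between $1/2$ and $1$. Apply Corollary B.5 with $\mathcal C'=\mathcal M_{E_0+2\delta}$. For small $\varepsilon$, it gives $U\le E'+C\varepsilon$ throughout the first window and $U\le E'$ at its end. By induction the same holds in every window. So $T=\infty$, and $U(u_t)\le E'+\delta/2$ for all $t\ge t_1$.

Applying this at $t_1=t_0$ shows that $U(u_t)\le E_0+\delta$ for all $t\ge t_0$. We may therefore apply it at every $t_1\ge t_0$, which proves the first claim.

For the second claim, consider the compact set $\{u\in\mathcal M_{E_0+\delta}:\|\operatorname{grad}U(u)\|\ge\delta\}$. From any of its points, the flow lowers $U$ by at least some fixed $c'>0$ in time $1/2$. Use the first claim with $\min(\delta,c'/3)$ in place of $\delta$. If $u_t$ lies in this set, then from one window later onward $U$ stays below $U(u_t)-c'/2$. Since $U\ge0$, the set is visited only finitely often. ∎

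*Proof of Theorem 4.7.* By Lemma 4.3(d) and $K\mu\le1$, there is $E$ such that $U(\theta_0)\le E-1$ for all large $K$ and all allowed $\mu$. Choose $\rho\in(s^2,1)$ with $\psi_\infty((1\pm\rho)/\eta)>E+1$. For large $K$ we then have $\psi((1\pm\rho)/\eta)>E$, and $\lambda_\star$ lies between these two points.

Since $\psi\ge0$ has a single well, $\|I-\eta G\|\le\rho$ on $\mathcal M_E$. In particular $\mathcal M_E$ is closed in $\mathbb R^p$. It is bounded because $\mu>0$.

Apply Proposition B.4 and Lemma C.1 with $\mathcal C=\mathcal M_E$, $E_0=E-1$ and $t_0=0$. This gives $T=\infty$ and part (c). Part (a) follows from (5), and part (b) from the last claim of Lemma B.1. ∎

## D Global Convergence of the Kernel

### D.1 The limiting flow

We use two standard results.

- *Łojasiewicz (1963).* If $F$ is real-analytic near a critical point $\Phi_*$, there are $c>0$ and $\vartheta\in(0,1)$ with $\|\nabla F\|\ge c|F-F(\Phi_*)|^\vartheta$ near $\Phi_*$.
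- *Avoidance of strict saddles.* For a smooth function on an open subset of Euclidean space, the initial points whose gradient flow converges to a critical point with a negative Hessian eigenvalue form a null set. This is a consequence of the center-stable manifold theorem (Lee et al., 2016; for flows, Bah et al., 2022).

Let $F(\Phi)=\operatorname{tr}\psi(\Phi^\top\Phi)$ on $\{\Phi\in\mathbb R^{m\times n}:\|\Phi\|^2<\bar\lambda\}$. This function is analytic, with $\nabla F=2\Phi\,\psi'(\Phi^\top\Phi)$. By Lemma 4.3, $\Phi$ is critical exactly when every eigenvalue of $\Phi^\top\Phi$ lies in $\{0,\lambda_\star\}$. So the critical values lie in $\mathcal V=\{0,\psi(0),\dots,n\psi(0)\}$.

For $E<\psi(\bar\lambda-)$, the set $\{F\le E\}$ is compact. A finite cover then gives $c>0$ and $\vartheta\in(0,1)$ with $\|\nabla F\|_F\ge c\operatorname{dist}(F,\mathcal V)^\vartheta$ on this set. The constant in Assumption 4.2 is

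$$\ell=1+\frac1c\int_0^E\operatorname{dist}(e,\mathcal V)^{-\vartheta}\,de<\infty.$$

**Lemma D.1.** *Let $\beta\in[0,1]$ and $\mu=0$. For almost every $\omega_0$ satisfying Assumption 4.2, the flow (3) from $(0,\omega_0)$ exists in $\mathcal M$ for all time, and $G\to\lambda_\star I$ along it.*

*Proof.* Let $\omega(\tau)$ be the gradient flow of $F\circ\Phi$ from $\omega_0$.

**Step 1: convergence.** Along this flow $F\le E$. While $\omega$ stays in the ball of condition 3,

$$-\frac{dF}{d\tau}=\|\dot\omega\|^2\ge\gamma\|\nabla F\|_F\|\dot\omega\|\ge c\gamma\operatorname{dist}(F,\mathcal V)^\vartheta\|\dot\omega\|.$$

Unless the trajectory is constant, $F$ decreases strictly. A change of variables then bounds the length of the trajectory by $(\ell-1)/\gamma$. So it never leaves the ball, exists for all time, and converges to a critical point $\omega_\infty$. Since $D\Phi(\omega_\infty)$ is onto, $\Phi_\infty=\Phi(\omega_\infty)$ is a critical point of $F$.

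**Step 2: the limit.** If $\beta=0$, then $\Phi_\infty=0$, as required. Let $\beta>0$, and suppose that $\Phi_\infty e=0$ for a unit vector $e$. Choose a unit vector $e'$ orthogonal to the range of $\Phi_\infty$. Then

$$F(\Phi_\infty+he'e^\top)-F(\Phi_\infty)=\psi(h^2)-\psi(0)=\psi'(0)h^2+O(h^4),$$

and $\psi'(0)<0$. Since $\nabla F(\Phi_\infty)=0$ and $D\Phi(\omega_\infty)$ is onto, the Hessian of $F\circ\Phi$ at $\omega_\infty$ has a negative eigenvalue. This occurs only for a null set of $\omega_0$. Outside that set, $\Phi_\infty^\top\Phi_\infty=\lambda_\star I$.

**Step 3: full rank at all finite times.** Matrices of rank $j<n$ form a submanifold of codimension $(m-j)(n-j)\ge2$. So the points $\omega$ at which $D\Phi$ is onto and $\operatorname{rank}\Phi<n$ form a finite union of submanifolds of codimension at least $2$. The initial points that reach this set in finite time lie in its image under the backward flow. That image is a smooth image of manifolds with one more dimension, so it is null.

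**Step 4: identification with (3).** We have $G(a,\omega)=\Phi^\top\Phi+O(\|a\|^2)$. Hence $\nabla U(0,\omega)=(0,\nabla(F\circ\Phi)(\omega))$. This vector is tangent to $\mathcal M$, because $J(0,\omega)=(\Phi^\top,0)$. So $(0,\omega(\tau))$ lies in $\mathcal M$ and solves (3). ∎

### D.2 Proofs of Theorems 4.5 and 4.6

*Proof of Theorem 4.5.* By Lemma D.1, the flow with $\mu=0$ has $\|G\|\le\delta/3$ from some time $\bar\tau>0$ on. By continuous dependence on $\mu$, for $\mu\le\mu_0$ the flow exists on $[0,2\bar\tau]$ and has $\|G\|\le\delta/2$ on $[\bar\tau,2\bar\tau]$. Theorem 4.4 and Lemma B.1 give $\|G\|\le\delta$ at $y_{t,k}$ and at $u_{t-1}$. The residual bound follows from (5) and Bernoulli's inequality. ∎

*Proof of Theorem 4.6.* We may assume $\delta<\lambda_\star$. Since $\psi$ has a single well, there is $E_1>0$ such that $\operatorname{tr}\psi(G)\le E_1$ implies $\|G-\lambda_\star I\|\le\delta/2$. For $\mu>0$ the set $\mathcal M_{E_1}$ is therefore compact.

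By Lemma D.1, the flow with $\mu=0$ has $U\le E_1/4$ at some time $\bar\tau>0$. Let $\mathcal C_0\subset\mathcal M$ be a compact neighborhood of its trajectory on $[0,\bar\tau+1]$. By continuous dependence, there is $\mu_0$ such that for $\mu\le\mu_0$ the flow stays in the interior of $\mathcal C_0$ on this interval and has $U\le E_1/3$ from time $\bar\tau$ on.

Apply Proposition B.4 with $\mathcal C=\mathcal C_0\cup\mathcal M_{E_1}$. Let $t_0$ be the first index with $\tau_{t_0}\ge\bar\tau$. Corollary B.5 gives $t_0<T$ and $U(u_{t_0})\le E_1/2$. Lemma C.1 then gives $T=\infty$ and $U(u_t)\le E_1$ for all $t\ge t_0$. Hence $\|G(u_t)-\lambda_\star I\|\le\delta/2$ for all $t\ge t_0$. Both conclusions now follow from Lemma B.1, since $\|Q\|\le q_\star+\eta\delta$. ∎

### D.3 Proof of Proposition 5.1

(a) The $W$-component of $D\Phi^*V$ is $(\sigma'\odot V)X^\top$, with $\sigma'$ evaluated at the preactivations. Its norm is at least $\gamma_0\,\sigma_{\min}(X)\|V\|_F$ everywhere.

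(b) When $\mu=0$, the restriction of $W$ to the orthogonal complement of the inputs never changes and does not affect $f$. We drop it from the parameters. We have

$$\operatorname{tr}G\ge\|\sigma(WX)\|_F^2+\gamma_0^2\|X\|_F^2\|a\|^2,\qquad|\sigma(z)|\ge\gamma_0|z|-|\sigma(0)|.$$

So a bound on $G$ bounds all the remaining parameters, and $\mathcal M_{E_1}$ is compact. This compactness was the only use of $\mu>0$ in the proof of Theorem 4.6.

(c) Let $H_j\in\mathbb R^{N\times n}$ be the output of layer $j$. Given the previous layer, its rows are i.i.d. By the law of large numbers and induction, $H_j^\top H_j/N$ converges in probability to a matrix $\Sigma_j$.

Each $\Sigma_j$ is positive definite. A null vector of $\Sigma_1$ would annihilate the values at the inputs of every function $x\mapsto\sigma(w^\top x+w_0)$. This is impossible for distinct inputs, because for continuous non-polynomial $\sigma$ these functions span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). In later layers the limiting preactivations are nondegenerate Gaussian vectors and $\sigma$ is strictly increasing, so the activations are not confined to a hyperplane.

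With probability tending to one, the hidden-to-hidden weight matrices have operator norm $O(1)$, and the first-layer weights and all bias vectors have norm $O(\sqrt N)$. On the unit ball around the initialization, induction over the layers then shows that $\|H_j\|_F=O(\sqrt N)$ and that $H_j$ is $O(\sqrt N)$-Lipschitz in the parameters. Hence there are constants $c_1,c_2>0$, independent of $N$, with $\sigma_{\min}(H)\ge c_1\sqrt N$ on the ball of radius $c_2$.

The argument of (a), with $H$ in place of $X$, gives the inequality of condition 3 on this ball with $\gamma=\gamma_0c_1\sqrt N$. For large $N$ we have $\ell/\gamma\le c_2$. ∎
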